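# Inverse distribution sensitivity for recourse problems with random right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage stochastic programs with linear or linear-quadratic recourse in which only the right-hand side is random, the technology matrix is surjective, and the dual feasible set is a polytope with interior points. The faces of this polytope single out finitely many marginal distributions. In the absence of first-stage constraints, weak convergence of these marginals is necessary and sufficient for stability of the solution sets at all first-stage prices interior to the polytope. For distributions on a compact set and a sufficiently large feasible set, we bound the error in the marginals by the error in the objective, and also by the loss from wrong decisions, with the best Hölder exponents for every model. For linear recourse, the matrices whose decisions determine the whole distribution, for suitable second-stage costs, are exactly the indecomposable ones.

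*AMS Subject Classifications:* 90C15, 90C31, 60E10, 52B11.

*Key words:* Stochastic programming, recourse problem, inverse stability, minimal information metric, marginal distribution.

## 1. Introduction

This paper asks how much of a probability distribution must be right for a recourse problem to produce the right decisions. We consider the model

$$\min\{\langle c,y\rangle+Q_\mu(y):y\in C\},\qquad Q_\mu(y):=\int\big(\varphi(z-y)-\varphi(z)\big)\,\mu(dz),\tag{1.1}$$

$$\varphi(z):=\max\{\langle u,z\rangle-\tfrac12\langle u,Hu\rangle:u\in P\},\qquad P:=\{u\in\mathbb R^s:W^Tu\le q\}.\tag{1.2}$$

Here $C\subset\mathbb R^s$ is nonempty, closed and convex, and $\mu$ belongs to the set $\mathcal P(\mathbb R^s)$ of Borel probability measures. The matrix $H$ is symmetric and positive semidefinite, and $W$ has nonzero columns $w_1,\dots,w_m$. *Throughout, $P$ is bounded and has interior points.*

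For $H=0$ we have $\varphi(z)=\min\{\langle q,v\rangle:Wv=z,\ v\ge0\}$, which is complete linear recourse. Positive definite $H$ gives quadratic recourse [17]. Subtracting $\varphi(z)$ makes $Q_\mu$ finite without moment assumptions. A program with first-stage variable $x$, a fixed surjective technology matrix $T$ and cost vector $T^Tc$ takes the form (1.1) with $y=Tx$. We write $\psi_C(\mu,c)$ for the solution set and omit $C$ if $C=\mathbb R^s$.

Distributions are compared in the bounded Lipschitz metric

$$\beta(\mu,\nu):=\sup\Big\{\int f\,d(\mu-\nu):\|f\|_\infty+\operatorname{Lip}f\le1\Big\}.$$

For compactly supported measures, the effect on the program of replacing $\mu$ by $\nu$ is measured by

$$d_C(\mu,\nu):=\sup_{y\in C}\Big|\int\varphi(z-y)\,(\mu-\nu)(dz)\Big|,$$

$$e_C(\mu,\nu):=\sup\{\langle c,y-y'\rangle+Q_\mu(y)-Q_\mu(y'):c\in\mathbb R^s,\ y\in\psi_C(\nu,c),\ y'\in C\}.$$

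The first quantity is the minimal information distance of Rachev and Römisch [15]. The second is Pflug's approximation error [14], maximized over prices. It is the largest loss suffered under $\mu$ by someone who optimizes for $\nu$.

Kall [7] and Robinson and Wets [16] showed that weak convergence, with uniform integrability, suffices for stability. Römisch and Schultz [19], whose paper is our starting point, made this quantitative in terms of $\beta$. Finer sufficient conditions followed in [13, 15, 20, 21]. These results bound the error of a program by a distance between distributions. They do not say which features of the distribution the program needs, a question that underlies scenario generation by property matching [6] and by problem-based distances [4].

For two separable models an answer is implicit in [19, Propositions 4.1 and 4.7], where the Hessian of $Q_\mu$ is expressed through one-dimensional marginal densities. We find the counterpart of these formulae for every model (1.2), in the form of differential equations of higher order. They lead to a finite family $\mathcal E$ of subspaces, each parallel to a face of $P$. Let $\mu_E$ be the image of $\mu$ under the orthogonal projection $\pi_E$ onto $E$. We prove the following.

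1. For $C=\mathbb R^s$ and arbitrary distributions, the solution sets are stable along a sequence $(\mu_n)$ for all $c\in\operatorname{int}P$ if and only if $(\mu_n)_E\to\mu_E$ weakly for all $E\in\mathcal E$ (Theorem 3.5).

2. For distributions on a compact set $Z$ with $Z-HP\subset\operatorname{int}C$,
$$\beta(\mu_E,\nu_E)\le K\,d_C(\mu,\nu)^{1/r_E},\qquad \beta(\mu_E,\nu_E)\le K\,e_C(\mu,\nu)^{1/(2r_E-2)}.$$
The rational number $r_E\ge\dim E+1$ is read off from the differential equation. If $Z$ has interior points, both exponents are optimal for every model (Theorems 4.2 and 4.3).

3. For distributions on a compact set, the $L^2$ distance between $\nabla Q_\mu$ and $\nabla Q_\nu$ on a large ball is equivalent to an explicit weighted distance between characteristic functions (Theorem 4.4).

4. If any $s$ columns of $W$ are linearly independent, then $\mathcal E=\{\mathbb R^s\}$, so weak convergence itself is necessary in item 1. For $H=0$, the case $\mathcal E=\{\mathbb R^s\}$ occurs for some $q$ exactly when $W$ is indecomposable (Section 5).

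The closest converse results we know of come from other fields. Gorin and Koldobskii [3] used Fourier transforms to decide when the potentials $\int\|z-y\|^p\mu(dz)$ determine $\mu$, and found a parity condition for the maximum norm. Koltchinskii [8] and Konen [9] treated quantiles based on the Euclidean norm, the latter by a differential equation. Koutschan, Ponomarchuk and Schicho [10] characterized the piecewise linear functions that are sums of functions of fewer variables; Proposition 3.3 is related to their work. Our estimates use the division method of Malgrange [11] and weights of Hörmander's type [5, Chapter X].

Section 2 contains an example and three lemmas. The qualitative theory is developed in Section 3 and the quantitative theory in Section 4. Section 5 evaluates the criteria for particular models.

## 2. On differential equations for piecewise polynomial functions

The information a program uses cannot be read off from the recourse matrix alone.

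**Example 2.1.** Let $s=2$ and $H=0$, and let $W$ have the columns $e_1,e_2,e_1+e_2$ followed by their negatives. For $q=(1,1,1,1,1,1)$ we get $\varphi(z)=\frac12(|z_1|+|z_2|+|z_1-z_2|)$, so only three one-dimensional marginals matter. For $q=(1,1,1,0,0,0)$ we get $\varphi(z)=\max\{0,z_1,z_2\}$. Then $1+(\partial_1+\partial_2)Q_\mu$ equals the distribution function of $\mu$ almost everywhere. The operator $\partial_1\partial_2(\partial_1+\partial_2)$ distinguishes the two cases: it maps the first $\varphi$ to $0$ and the second to $-\delta_0$.

We write $\partial_v$ for the distributional derivative in direction $v$. A *product* is an operator $\partial_{v_1}\cdots\partial_{v_l}$ with all $v_j\ne0$. Recall that a nonzero differential operator with constant coefficients is injective on compactly supported distributions, and maps the space of polynomials onto itself. The letters $K$ and $\gamma$ denote positive constants that may change from line to line.

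For a subspace $E$, with $\pi=\pi_E$, put $g_E(e):=\int_{E^\perp}g(e+x)\,dx$. If $\Gamma$ is a distribution on $E$, then $\Gamma\circ\pi$ denotes the distribution $g\mapsto\langle\Gamma,g_E\rangle$ on $\mathbb R^s$. Thus $\partial_v(\Gamma\circ\pi)=(\partial_{\pi v}\Gamma)\circ\pi$.

If $U$ is open, every $f\in C_c^\infty(\pi U)$ equals $g_E$ for some $g\in C_c^\infty(U)$. Indeed, take $0\le g^0\in C_c^\infty(U)$ with $g^0_E>0$ on $\operatorname{supp}f$, and multiply it by $(f/g^0_E)\circ\pi$.

**Lemma 2.2.** *For a convex polyhedron $X$ with interior points and a polynomial $p$, there is a product $L$ such that $L(p1_X)$ is supported in the vertex set of $X$.*

**Proof.** Let $\lambda_G$ be Lebesgue measure on a face $G$ of positive dimension, and let $v\ne0$ be parallel to $G$. By the divergence theorem, $\partial_v(p\lambda_G)$ equals $(\partial_vp)\lambda_G$ plus a linear combination of the measures $p\lambda_{G'}$, where $G'$ runs through the facets of $G$. Hence $\partial_v^{\deg p+1}(p\lambda_G)$ is a sum of derivatives of measures of the same kind on faces of smaller dimension. Induction on the dimension gives the assertion. □

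The next lemma is a version of Malgrange's lemma [11].

**Lemma 2.3.** *Let $\mathcal V$ be a finite-dimensional normed space of entire functions on $\mathbb C^k$. There is a $K$ such that, for all $G\in\mathcal V$ and all entire $S$,*

$$\|G\|^2|S(0)|^2\le K\int_{|\eta|\le1}|G(\eta)S(\eta)|^2\,d\eta .$$

**Proof.** If $\|G\|=1$, then $G$ does not vanish identically on some complex line through $0$. So it has no zero on some circle $\{e^{i\theta}\eta_0\}$ with $|\eta_0|<\frac12$. The same circle serves for all nearby $G$. By compactness, we may therefore require $|G|\ge\gamma$ on the circle, with $\gamma$ independent of $G$. By the maximum principle, $\gamma|S(0)|$ is at most the maximum of $|GS|$ on the circle. The mean value inequality bounds this maximum by $K$ times the $L^2$ norm of $GS$ on the unit ball. □

The proof of the third lemma adapts the quantile representation of the continuous ranked probability score (cf. [2]).

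**Lemma 2.4.** *Let $U\subset\mathbb R^s$ be bounded, open and convex, and let $f,g$ be convex and $\kappa$-Lipschitzian. Suppose that*

$$f(y')\ge f(y)+\langle p,y'-y\rangle-\delta\qquad(y,y'\in U,\ p\in\partial g(y)).$$

*Then $\int_U|\nabla f-\nabla g|^2\le K\delta$, where $K$ depends only on $U$ and $\kappa$.*

**Proof.** Restrict $f$ and $g$ to a chord $I$ of $U$ that is parallel to a coordinate axis and at almost all points of which both are differentiable. With $A_p:=\{x\in I:f'(x)<p<g'(x)\}$ we have

$$\tfrac12\int_I(g'-f')_+^2=\int_{-\kappa}^{\kappa}\int_{A_p}(p-f'(x))\,dx\,dp .$$

If $x<x'$ lie in $A_p$, then $f'<p$ on $[x,x']$, and

$$\int_x^{x'}(p-f')\le g'(x)(x'-x)-f(x')+f(x)\le\delta .$$

So the inner integral is at most $\delta$. Reversing the orientation of $I$ deals with the negative part. Now integrate over the chords and sum over the axes. □

## 3. Essential marginals and qualitative stability

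For a nonempty face $F$ of $P$, including $P$ itself, let $E_F:=\operatorname{span}(F-F)$. Define $\varphi_F$ by (1.2) with $F$ in place of $P$. These functions are convex and Lipschitzian with constant $\kappa:=\max_{u\in P}|u|$. Each $\varphi_F$ is the sum of a linear function and a function of $\pi_{E_F}z$.

An *equation for $F$ on a subspace $E\neq\{0\}$* is an identity

$$L\varphi_F=\Gamma\circ\pi_E,\qquad L=\partial_{v_1}\cdots\partial_{v_l},\qquad\Gamma=\sum_{a\in A}N_a(\nabla)\delta_a .\tag{3.1}$$

Here $l\ge2$, no $v_j$ is orthogonal to $E$, the set $A\subset\pi_E(HP)$ is finite and possibly empty, and the $N_a$ are nonzero real polynomials on $E$. Convolving (3.1) with $g\in C_c^\infty(\mathbb R^s)$ gives

$$\int\varphi_F(z-y)\,Lg(y)\,dy=(\Gamma*g_E)(\pi_Ez).\tag{3.2}$$

We also have $\Gamma*e^{\langle\zeta,\cdot\rangle}=G(\zeta)e^{\langle\zeta,\cdot\rangle}$ for $\zeta\in E+iE$, where

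$$G(\zeta):=\sum_{a\in A}N_a(\zeta)e^{-\langle\zeta,a\rangle}.$$

**Lemma 3.1.** *Every face $F$ of positive dimension has an equation on $E_F$ with all $v_j\in E_F$.*

**Proof.** Let $E=E_F$. For a face $F'$ of $F$, let $X_{F'}$ be the sum of $\pi_E(HF')$ and the part in $E$ of the normal cone to $F$ along $F'$. By the optimality conditions for (1.2), these polyhedra cover $E$. Their vertices lie in $\pi_E(HP)$.

On $X_{F'}$, the maximum defining $\varphi_F$ equals the maximum over the affine hull of $F'$. If $X_{F'}$ has interior points in $E$, this is a polynomial of degree at most two. At an interior point of $X_{F'}$ there is a maximizer in the relative interior of $F'$. Since the maximizer is unique almost everywhere, the interiors are disjoint. Now apply Lemma 2.2 in $E$ to each piece and multiply the resulting operators. □

**Definition 3.2.** A face $F$ of positive dimension is *essential* if no product with directions in $E_F$ annihilates $\varphi_F$. Equivalently, $\Gamma\ne0$ in Lemma 3.1. We let $\mathcal E$ be the set of inclusion-maximal subspaces among the $E_F$ with $F$ essential.

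Let $F^w$ be the face of $F$ on which $\langle w,\cdot\rangle$ attains its maximum $h_F(w)$. Since $F$ is a polytope, $h_F(w)-\langle w,u\rangle\ge\gamma\operatorname{dist}(u,F^w)$ for $u\in F$. Hence, for every bounded set $Y$,

$$\varphi_F(z+tw)=\varphi_{F^w}(z)+t\,h_F(w)\qquad(z\in Y,\ t\text{ sufficiently large}).\tag{3.3}$$

**Proposition 3.3.** *Up to an affine function, $\varphi$ is an integer combination of the functions $\varphi_F$ with $F$ essential. All edges are essential, and $\varphi=\sum_{E\in\mathcal E}f^E\circ\pi_E$ with Lipschitzian functions $f^E$.*

**Proof.** Take $F$ and $v_1,\dots,v_l$ as in Lemma 3.1. For $J\subset\{1,\dots,l\}$, let $F_J$ be the face obtained from $F$ by maximizing $\langle v_j,\cdot\rangle$ successively for $j\in J$, in increasing order. If $J\ne\emptyset$, this is a proper face of $F$.

Write $\tau_vf:=f(\cdot+v)$. Given a bounded set $Y$, choose $t_l,t_{l-1},\dots,t_1$ in this order, each large compared with those chosen before. By (3.3),

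$$\prod_{j=1}^l(\tau_{t_jv_j}-I)\,\varphi_F=\sum_J(-1)^{l-|J|}\varphi_{F_J}+\text{const}\qquad\text{on }Y.\tag{3.4}$$

We have $\tau_{tv}-I=\int_0^t\tau_{\theta v}\partial_v\,d\theta$. So the left-hand side vanishes if $F$ is not essential. As $Y$ is arbitrary, $\varphi_F$ is then, up to a constant, an integer combination of the functions of proper faces. Induction on the dimension proves the first assertion.

The function of an edge is not affine, so the same argument shows that edges are essential. Hence the members of $\mathcal E$ span $\mathbb R^s$, and all affine terms can be absorbed into the $f^E$. □

**Proposition 3.4.** *Let $E\in\mathcal E$. Then $P$ has an equation on $E$ with $\Gamma\ne0$. For every $w\in E^\perp$, each such equation also holds for the face $P^w$, and $E\subset E_{P^w}$.*

**Proof.** For an essential face $F$ with $E_F=E$, take $L_F$ and $\Gamma_F\ne0$ from Lemma 3.1. For any other essential face we have $E\not\subset E_F$, by maximality. Choose $v\in E_F^\perp\setminus E^\perp$ and put $L_F:=\partial_v^2$, so that $L_F\varphi_F=0$. With $L:=\prod_FL_F$, Proposition 3.3 gives an equation $L\varphi=\Gamma\circ\pi_E$.

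The right-hand side of any equation on $E$ is invariant under translation by $w\in E^\perp$. Thus (3.3) yields $L\varphi_{P^w}=\Gamma\circ\pi_E$. Choose $w$ so that $P^w$ is an essential face $F$ with $E_F=E$. Then $\Gamma$ arises from $\Gamma_F$ by applying a nonzero differential operator on $E$. Hence $\Gamma\ne0$.

Finally, suppose $E\not\subset E_{P^w}$ for some $w\in E^\perp$. Then $\partial_v^2\varphi_{P^w}=0$ for some $v$ with $\pi_Ev\ne0$. This gives $\partial^2_{\pi_Ev}\Gamma=0$, which is impossible. □

**Theorem 3.5.** *Let $C=\mathbb R^s$ and $\mu,\mu_n\in\mathcal P(\mathbb R^s)$. The following statements are equivalent.*

(a) *$(\mu_n)_E\to\mu_E$ weakly for every $E\in\mathcal E$.*

(b) *$Q_{\mu_n}\to Q_\mu$ pointwise.*

(c) *$\sup\{\operatorname{dist}(y,\psi(\mu,c)):y\in\psi(\mu_n,c)\}\to0$ for every $c\in\operatorname{int}P$.*

(d) *For every $c$ in some dense subset of $\operatorname{int}P$, there are $y_n\in\psi(\mu_n,c)$ with $\operatorname{dist}(y_n,\psi(\mu,c))\to0$.*

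*In particular, two distributions have the same solution sets for all $c$ if and only if they have the same marginals on all $E\in\mathcal E$.*

**Proof.** (a)⇒(b). By Proposition 3.3,

$$Q_\mu(y)=\sum_{E\in\mathcal E}\int\big(f^E(e-\pi_Ey)-f^E(e)\big)\,\mu_E(de),$$

and the integrands are bounded and continuous.

(b)⇒(a). Take the equation of Proposition 3.4. Since $\int Lg=0$, (3.2) gives

$$\int Q_\mu\,Lg\,dy=\int\Gamma*g_E\,d\mu_E\qquad(g\in C_c^\infty(\mathbb R^s)),$$

and likewise for $\mu_n$. Let $\lambda$ be a vague limit point of the sequence $(\mu_n)_E$. As $|Q_{\mu_n}(y)|\le\kappa|y|$, we obtain $\int\Gamma*f\,d(\lambda-\mu_E)=0$ for all $f\in C_c^\infty(E)$.

Insert $f=e^{i\langle\xi,\cdot\rangle}\chi(\cdot/t)$, with $\chi=1$ near $0$, and let $t\to\infty$. This gives $G(i\xi)(\hat\lambda(\xi)-\hat\mu_E(\xi))=0$, where hats denote characteristic functions. The analytic function $G(i\,\cdot)$ is nonzero on a dense subset of $E$. Hence $\lambda=\mu_E$. Vague convergence to a probability measure is weak convergence.

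(b)⇒(c). By dominated convergence, $Q_\mu(ty)/t\to h_P(-y)$ as $t\to\infty$. So the objective is coercive for $c\in\operatorname{int}P$, whatever the distribution. Pointwise convergence of finite convex functions is locally uniform, and (c) follows. The solution sets being nonempty, (c) implies (d).

(d)⇒(b). The $Q_{\mu_n}$ are $\kappa$-Lipschitzian and vanish at $0$. Let $\tilde Q$ be the locally uniform limit of a subsequence. Consider the closed concave functions

$$V(c):=\inf(\langle c,\cdot\rangle+Q_\mu),\qquad\tilde V(c):=\inf(\langle c,\cdot\rangle+\tilde Q).$$

Both equal $-\infty$ outside $P$, because $Q_\mu(y)$ and $\tilde Q(y)$ are at most $h_P(-y)$.

By (d), the two problems have a common minimizer for a dense set of $c\in\operatorname{int}P$. So $V$ and $\tilde V$ are finite on $\operatorname{int}P$ and have a common supergradient on a dense subset. Their gradients therefore agree wherever both exist. Thus $V-\tilde V$ is constant on $\operatorname{int}P$, and $\tilde V=V+\text{const}$ everywhere by closedness. By conjugacy, $\tilde Q-Q_\mu$ is constant, and it vanishes at $0$. □

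**Remark 3.6.** No other finite family of nonzero subspaces, none containing another, has the property in the last sentence of the theorem. Indeed, let $\xi$ lie outside the union of a finite family. Take a real Schwartz function whose Fourier transform is supported near $\pm\xi$ and is nonzero at $\xi$. Its normalized positive and negative parts have equal marginals on the family, and different marginals on every subspace containing $\xi$. So the property determines the union, and hence the family.

## 4. Quantitative inverse stability

To an equation (3.1) we attach the weight

$$\omega(\xi):=\frac1{\Lambda(\xi)}\sum_{a\in A}\sum_\alpha|\partial^\alpha N_a(i\xi)|,\qquad\Lambda(\xi):=\prod_{j=1}^l\big(1+|\langle v_j,\xi\rangle|\big)\qquad(\xi\in E).$$

In this section $Z\subset\mathbb R^s$ is compact. For $\mu,\nu\in\mathcal P(Z)$ we put

$$\sigma:=\mu-\nu,\qquad D_F(y):=\int\varphi_F(z-y)\,\sigma(dz).$$

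Thus $D_P=Q_\mu-Q_\nu+\text{const}$. Constants $K$ do not depend on $\mu$ and $\nu$.

**Proposition 4.1.** *Let (3.1) hold, and let $U\supset Z-HP$ be bounded, open and convex. Then*

$$\int_E\omega^2|\hat\sigma|^2\,d\xi\le K\int_UD_F^2,\qquad\int_E(1+|\xi|)^2\omega^2|\hat\sigma|^2\,d\xi\le K\int_U|\nabla D_F|^2 .$$

**Proof.** Choose $\chi\in C_c^\infty(U)$ with $\chi_E=1$ near $\pi_EZ-A$. Put $S(\zeta):=\int e^{\langle\zeta,z\rangle}\sigma(dz)$ for $\zeta\in E+iE$. Taking $g=\chi e^{\langle\zeta,\cdot\rangle}$ in (3.2) and integrating against $\sigma$, we get

$$G(\zeta)S(\zeta)=\int D_F\,L\big(\chi e^{\langle\zeta,\cdot\rangle}\big)\,dy.\tag{4.1}$$

Write $\zeta=i\xi+\eta$ with $|\eta|\le1$. The right-hand side equals

$$\sum_{J\subset\{1,\dots,l\}}\ \prod_{j\in J}i\langle v_j,\xi\rangle\int D_F\,\chi_{J,\eta}\,e^{i\langle\xi,y\rangle}dy,\qquad\chi_{J,\eta}:=\Big(\prod_{j\notin J}\partial_{v_j}\Big)\big(\chi e^{\langle\eta,\cdot\rangle}\big).$$

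The functions $\chi_{J,\eta}$ are uniformly bounded in $C^1$.

All functions $G(i\xi+\cdot)$ lie in the span of finitely many linearly independent functions $\eta^\alpha e^{-\langle\eta,a\rangle}$. Their norms in this space are comparable to $\Lambda(\xi)\omega(\xi)$. Lemma 2.3 therefore gives

$$\omega(\xi)^2|\hat\sigma(\xi)|^2\le K\sum_J\int_{|\eta|\le1}\Big|\int_E(D_F\chi_{J,\eta})_E(x)\,e^{i\langle\xi,x\rangle}dx\Big|^2d\eta .$$

Apply Plancherel's theorem on $E$ and the Cauchy–Schwarz inequality along $E^\perp$. This proves the first estimate. It also proves the second with $\int_U(D_F^2+|\nabla D_F|^2)$ on the right. Since (4.1) is unchanged when a constant is added to $D_F$, Poincaré's inequality finishes the proof. □

Now let $E\in\mathcal E$ and $k=\dim E$, and fix an equation as in Proposition 3.4. Its weight is positive, continuous and semialgebraic. A positive semialgebraic function of one variable is asymptotic to a multiple of a rational power [5, Appendix A]. So there is a rational number $r_E$, the *index* of $E$, with

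$$\gamma\,t^{-r_E}\le\min\{\omega(\xi):\xi\in E,\ |\xi|=t\}\le K\,t^{-r_E}\qquad(t\ge1).\tag{4.2}$$

The index satisfies

$$k+1\le r_E\le l.\tag{4.3}$$

The upper bound holds because $\Lambda\omega\ge\gamma$. For the lower bound, note that the equation also holds for a face $F$ with $E_F=E$, so it may be read on $E$. Test it with $f((\cdot-a)/\varepsilon)$, where $f\in C_c^\infty(E)$. Since $\varphi_F$ is Lipschitzian, the result is $O(\varepsilon^{k+1-l})$, and hence $\deg N_a\le l-k-1$. Thus $\omega=O(t^{-k-1})$ along any ray on which no $\langle v_j,\cdot\rangle$ vanishes.

The next two theorems show, in particular, that $r_E$ does not depend on the equation chosen.

**Theorem 4.2.** *Let $Z$ be compact and $Z-HP\subset\operatorname{int}C$. There is a $K$ such that, for all $\mu,\nu\in\mathcal P(Z)$ and $E\in\mathcal E$,*

$$\beta(\mu_E,\nu_E)\le K\,d_C(\mu,\nu)^{1/r_E},\qquad\beta(\mu_E,\nu_E)\le K\,e_C(\mu,\nu)^{1/(2r_E-2)}.$$

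*In the other direction, $e_C(\mu,\nu)\le2d_C(\mu,\nu)\le K\max_{E\in\mathcal E}\beta(\mu_E,\nu_E)$.*

**Proof.** The last assertion follows from the definitions, Proposition 3.3 and the boundedness of $Z$.

Put $\|\sigma\|_{-r}^2:=\int_E(1+|\xi|)^{-2r}|\hat\sigma|^2d\xi$. Choose $U\subset C$ as in Proposition 4.1. By that proposition and (4.2),

$$\|\sigma\|_{-r_E}\le K\,d_C(\mu,\nu),\qquad\|\sigma\|^2_{-(r_E-1)}\le K\int_U|\nabla Q_\mu-\nabla Q_\nu|^2 .$$

If $y\in U$ and $p\in\partial Q_\nu(y)$, then $y\in\psi_C(\nu,-p)$. So Lemma 2.4 applies with $f=Q_\mu$, $g=Q_\nu$ and $\delta=e_C(\mu,\nu)$. The last integral is therefore at most $Ke_C(\mu,\nu)$.

Since $r_E\ge2$, it remains to show that $\beta(\mu_E,\nu_E)\le K\|\sigma\|_{-r}^{1/r}$ for $r\ge1$. Take a function admissible in the definition of $\beta$, and multiply it by a fixed smooth cutoff equal to $1$ on $\pi_EZ$. Call the result $f$, and let $f_\varepsilon$ be its mollification at scale $\varepsilon\le1$. Then $\|f-f_\varepsilon\|_\infty\le K\varepsilon$, and the Sobolev norm of order $r$ of $f_\varepsilon$ is at most $K\varepsilon^{1-r}$. Hence

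$$\Big|\int f\,d\sigma_E\Big|\le K\big(\varepsilon+\varepsilon^{1-r}\|\sigma\|_{-r}\big).$$

Optimizing over $\varepsilon$ gives the claim. □

**Theorem 4.3.** *Let $Z$ have interior points and let $E\in\mathcal E$. There are $\mu\in\mathcal P(Z)$ and, for all large $t$, measures $\nu_t\in\mathcal P(Z)$ with uniformly bounded densities such that*

$$\beta(\mu_E,(\nu_t)_E)\ge\gamma\,t^{-1},\qquad d_C(\mu,\nu_t)\le K\,t^{-r_E},\qquad e_C(\mu,\nu_t)\le K\,t^{2-2r_E}.$$

*Hence neither exponent in Theorem 4.2 can be increased.*

**Proof.** Write $\pi=\pi_E$ and $r=r_E$. Let $B\subset Z$ be an open ball with centre $z_0$ and radius $3\rho$, so small that the sets $\pi B-a$, $a\in A$, are disjoint. Let $\mu$ be uniform on $B$.

For real $g\in C_c^\infty(B)$ with $\|Lg\|_\infty\le1/\operatorname{vol}B$, the measure $\mu+(-1)^lLg\,dz$ is a probability measure. By (3.1), it changes $\int\varphi(z-y)\,\mu(dz)$ by the smooth function

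$$D^g(y)=\sum_{a\in A}\big(N_a(-\nabla)g_E\big)(\pi y+a).\tag{4.4}$$

*Step 1: curvature of $Q_\mu$.* Fix $a\in A$ and a polynomial $p$ on $E$ with $N_a(-\nabla)p=-|\cdot|^2$. Choose $g$ so that $g_E$ is a small positive multiple of $p$ near the closed ball of radius $2\rho$ about $\pi z_0$. The function $Q_\mu+D^g$ is convex, because it belongs to a probability measure. By (4.4), $Q_\mu-\gamma_0|\pi\,\cdot|^2$ is therefore convex on

$$Y_a:=\{y:|\pi y+a-\pi z_0|\le2\rho\}$$

for some $\gamma_0>0$. We take the same $\gamma_0$ for all $a$.

*Step 2: the perturbation.* Choose $\xi\in E$ with $|\xi|=t$ and $\omega(\xi)\le Kt^{-r}$. Fix a nonzero smooth $b\ge0$ supported within distance $\rho$ of $z_0$, and put $g:=b\,e^{i\langle\xi,\cdot\rangle}/\Lambda(\xi)$. Leibniz' rule and (4.4) give

$$\|Lg\|_\infty\le K,\qquad\|D^g\|_\infty\le Kt^{-r},\qquad\|\nabla D^g\|_\infty\le Kt^{1-r}.\tag{4.5}$$

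Moreover $(Lg)_E=e^{i\langle\xi,\cdot\rangle}f$, where

$$f=\prod_{j=1}^l\frac{\partial_{\pi v_j}+i\langle v_j,\xi\rangle}{1+|\langle v_j,\xi\rangle|}\;b_E .$$

Since $\pi v_j\ne0$, the operator here stays in a compact set of nonzero operators. Hence $\|f\|_{L^2}\ge\gamma$ and $\|f\|_{C^1}\le K$.

The function $\bar fe^{-i\langle\xi,\cdot\rangle}$ has bounded Lipschitz norm at most $Kt$, and its integral against $(Lg)_E$ is $\|f\|^2_{L^2}$. So we may take for $\tilde g$ a fixed small multiple of either $\operatorname{Re}g$ or $\operatorname{Im}g$ such that $\nu_t:=\mu+(-1)^lL\tilde g\,dz$ satisfies the first asserted inequality. The second follows from (4.5).

*Step 3: the loss.* Let $y\in\psi_C(\nu_t,c)$ and $y'\in C$. Put

$$\Phi:=\langle c,\cdot\rangle+Q_\mu,\qquad\theta:=|\nabla D^{\tilde g}(y)|,\qquad\Delta:=|\pi(y'-y)|.$$

Since $\nabla D^{\tilde g}(y)\in E$, optimality of $y$ gives $\Phi'(y;y'-y)\ge-\theta\Delta$. If $\theta\Delta=0$, then $\Phi(y')\ge\Phi(y)$.

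Otherwise $|\pi y+a-\pi z_0|\le\rho$ for some $a$. The initial fraction $\min\{1,\rho/\Delta\}$ of the segment $[y,y']$ then lies in $Y_a$. Step 1 and the convexity of $\Phi$ yield

$$\Phi(y')-\Phi(y)\ge-\theta\Delta+\gamma_0\Delta\min\{\Delta,\rho\}.$$

For large $t$ we have $\theta\le\gamma_0\rho$, and the right-hand side is at least $-\theta^2/(4\gamma_0)$. Now use (4.5). □

A Hölder estimate describes the worst pair of distributions. For gradients we can describe every pair up to a constant factor. Note that $-\nabla Q_\mu(y)$ is the price at which $y$ is optimal in the unconstrained problem, so the integral below is a mean square version of the subgradient distance of [20]. For each face $F$ of positive dimension, let $\omega_F$ be the weight of an equation from Lemma 3.1.

**Theorem 4.4.** *Let $Z$ be compact and let $U$ be a sufficiently large ball about the origin. There are $\gamma,K>0$ such that, for all $\mu,\nu\in\mathcal P(Z)$,*

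$$\gamma\int_U|\nabla Q_\mu-\nabla Q_\nu|^2\le\sum_{F\text{ essential}}\int_{E_F}(1+|\xi|)^2\omega_F^2\,|\hat\mu-\hat\nu|^2d\xi\le K\int_U|\nabla Q_\mu-\nabla Q_\nu|^2 .$$

**Proof.** Fix an open ball $U_0\supset Z-HP$. If $F=P^w$, then (3.3) gives $D_F(y)=D_P(y-tw)$ on $U_0$, with $t$ independent of $\sigma$. Let $U$ contain the finitely many balls $U_0-tw$. Proposition 4.1 then gives the right-hand inequality.

For the left-hand inequality, use (3.4) with $Y=Z-U$. Its left-hand side equals

$$\int_0^{t_1}\!\!\cdots\int_0^{t_l}\tau_{\theta_1v_1+\dots+\theta_lv_l}(\Gamma\circ\pi_{E_F})\,d\theta=f\circ\pi_{E_F},$$

where $f$ has compact support in $E_F$ and $|\hat f|\le K\omega_F$. Evaluate (3.4) at $z-y$ and integrate against $\sigma(dz)$. By Plancherel's theorem,

$$\int_U|\nabla D_F|^2\le K\int_{E_F}|\xi|^2\omega_F^2|\hat\sigma|^2d\xi+K\sum_{J\ne\emptyset}\int_U|\nabla D_{F_J}|^2 .$$

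Here $\omega_F=0$ if $F$ is not essential, and $\nabla D_F=0$ for a vertex. Induction on $\dim F$ completes the proof. □

**Remark 4.5.** (i) Some condition linking $C$ and $Z$ is needed in Theorem 4.2. If $s=1$ and $H=0$, mass lying to the right of $C$ can be rearranged there without affecting any decision.

(ii) Suppose that $\mathcal E=\{\mathbb R^s\}$, with index $r$, in the setting of Theorem 4.2. Let a scenario distribution on $Z$ give $\delta$-optimal decisions at all prices in this one model. Then it gives $O(\delta^{1/(2r-2)})$-optimal decisions in every expected cost problem with a fixed feasible set whose integrands are uniformly Lipschitzian in $z$.

## 5. Particular recourse models

We begin with a condition that holds for almost every complete recourse matrix.

**Proposition 5.1.** *If any $s$ columns of $W$ are linearly independent, then $\mathcal E=\{\mathbb R^s\}$ for all $q$ and $H$ admitted in Section 1.*

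**Proof.** Let $E\in\mathcal E$ and $w\in E^\perp$. Then $w$ is a nonnegative combination of the columns whose constraints are active on all of $P^w$. By Proposition 3.4, these columns lie in $E^\perp$. So $E^\perp$ is positively spanned by columns. If $E^\perp\ne\{0\}$, it contains $\dim E^\perp+1\le s$ columns, and these are linearly dependent. □

For linear recourse the equation can be written down. By the basis decomposition theorem [22], there is a family $\mathcal B$ of bases whose cones $\operatorname{pos}W_B$ cover $\mathbb R^s$, have disjoint interiors, and satisfy $\varphi=\langle u_B,\cdot\rangle$ on $\operatorname{pos}W_B$, where $u_B:=W_B^{-T}q_B$.

**Proposition 5.2.** *For $H=0$ we have $\partial_{w_1}\cdots\partial_{w_m}\varphi=N(\nabla)\delta_0$, where the polynomial $N$ is determined by*

$$N(\xi)\,\xi=\sum_{B\in\mathcal B}|\det W_B|\,u_B\prod_{j\notin B}\langle w_j,\xi\rangle.\tag{5.1}$$

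*Thus $\mathcal E=\{\mathbb R^s\}$ if and only if $N\ne0$. In that case the index lies between $s+1$ and $m$.*

**Proof.** Put $L=\partial_{w_1}\cdots\partial_{w_m}$. The operator $\prod_{j\in B}\partial_{w_j}$ maps the indicator function of $\operatorname{pos}W_B$ to $|\det W_B|\delta_0$. Hence

$$\nabla L\varphi=\sum_{B\in\mathcal B}|\det W_B|\,u_B\prod_{j\notin B}\partial_{w_j}\delta_0 .$$

So $L\varphi$ is locally constant away from $0$. It vanishes inside the cones, and is therefore supported at $0$. This gives (5.1). The bounds are (4.3). □

Applied within $E_F$, formula (5.1) decides whether a face $F$ is essential, so it determines $\mathcal E$. Up to a constant factor, $N$ is the part of degree $m-s-1$ of the adjoint polynomial of $P$ when no column is redundant. The vanishing of this part is studied geometrically in [1]. We do not use this connection.

**Example 5.3.** Let $H=0$ and $s\ge2$.

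(i) If $m=s+1$, Proposition 5.1 applies, and the index is $s+1$. The optimal exponents in Theorem 4.2 are $1/(s+1)$ and $1/(2s)$.

(ii) Let the columns be $p\pm e_j$, $j=1,\dots,s$, with $\|p\|_1<1$, and let all costs be $1$. For $p=0$ this is simple recourse, and $\mathcal E$ consists of the coordinate axes. In general the bases correspond to sign vectors $\varepsilon$, with $|\det W_B|=1+\langle\varepsilon,p\rangle$ and $u_B=\varepsilon/(1+\langle\varepsilon,p\rangle)$. By (5.1),

$$N(\xi)\,\xi=\sum_\varepsilon\varepsilon\prod_{j=1}^s\big(\langle p,\xi\rangle-\varepsilon_j\xi_j\big)=-2^s\langle p,\xi\rangle^{s-1}\xi .$$

So for every $p\ne0$, however small, the decisions determine the joint distribution. If $p$ has at least two nonzero components, there is a ray on which $\langle p,\xi\rangle=0$ and all $\xi_j\ne0$. On this ray $\omega$ has order $|\xi|^{-2s}$. The index is then $2s=m$, so both bounds in Proposition 5.2 are attained.

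(iii) Suppose $P=-P$. Then $L\varphi$ has parity $(-1)^m$, whereas $N(\nabla)\delta_0$ has parity $(-1)^{m-s-1}$. If $s$ is even, then $N=0$, and the decisions do not determine the joint distribution (cf. [1, 3]).

Call $W$ *decomposable* if its columns split into two nonempty groups whose spans meet only in $0$. After row operations, the second stage then consists of two unrelated programs. This is the only obstruction that depends on $W$ alone.

**Theorem 5.4.** *Let $H=0$ and $\operatorname{pos}W=\mathbb R^s$. The set of $q>0$ for which $\mathcal E=\{\mathbb R^s\}$ is open. It is nonempty if and only if $W$ is indecomposable.*

**Proof.** The function $\varphi$ depends continuously on $q>0$, locally uniformly in $z$. So the condition $\partial_{w_1}\cdots\partial_{w_m}\varphi\ne0$ is open. If $W$ is decomposable and $w,w'$ belong to different groups, then $\partial_w\partial_{w'}\varphi=0$, and $P$ is not essential.

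For indecomposable $W$ we use induction on $s$. If $s=1$, then $P$ is an edge and hence essential. Let $s\ge2$.

*Step 1. For some column $w$, the projections to $w^\perp$ of the columns not parallel to $w$ form an indecomposable system.* This is known in matroid theory (cf. [12, Section 4.3]); we include the argument. Let $X$ be the set of lines spanned by columns, and suppose the claim fails. Then each $\ell\in X$ admits a partition of $X\setminus\{\ell\}$ into nonempty sets $X_1,X_2$ with

$$\operatorname{span}(X_1\cup\{\ell\})\cap\operatorname{span}(X_2\cup\{\ell\})=\ell .$$

Choose $\ell$ and the partition so that $|X_1|$ is minimal. The system $X_2\cup\{\ell\}$ is indecomposable, since otherwise its group not containing $\ell$ would split off from $X$.

Take $\ell'\in X_1$. It does not lie in $\operatorname{span}(X_2\cup\{\ell\})$, so $X_2\cup\{\ell\}$ remains indecomposable after projection along $\ell'$. Hence this system lies in one part of the partition for $\ell'$. The other part lies in $X_1\setminus\{\ell'\}$, which contradicts minimality.

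*Step 2. Choice of costs.* Let $J$ index the columns not parallel to $w$. Their projections positively span $w^\perp$. By induction there are $q_j>0$, $j\in J$, such that the polyhedron

$$R:=\{u:\langle w_j,u\rangle\le q_j,\ j\in J\}$$

meets $w^\perp$ in an essential polytope $F$ of dimension $s-1$.

Suppose $R$ had recession directions $d_+$ and $d_-$ with $\langle w,d_\pm\rangle=\pm1$. Then $d_++d_-=0$, since $F$ is bounded. All $w_j$ with $j\in J$ would be orthogonal to $d_+$, and $W$ would be decomposable. So at most one of the two exists.

If $d_-$ exists, some column has a positive inner product with it. This column must be a negative multiple of $w$, and we use it in place of $w$. Thus we may assume that $\langle w,\cdot\rangle$ is bounded below on $R$.

Give cost $0$ to the positive multiples of $w$ and large costs to the negative multiples. Then $P=R\cap\{u:\langle w,u\rangle\le0\}$. This polytope has interior points and the essential facet $P^w=F$, but no facet with outer normal $-w$. If $P$ were not essential, we would have $w^\perp\in\mathcal E$, and Proposition 3.4 would make $P^{-w}$ a facet. So $P$ is essential.

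Finally, translate $P$ so that $0\in\operatorname{int}P$. This makes $q>0$ and changes $\varphi$ only by a linear function. □

Quadratic recourse with a box $P$ was treated in [19, Proposition 4.7] for diagonal $H$. For general $H$, form the graph on $\{1,\dots,s\}$ that joins $j\ne k$ when $H_{jk}\ne0$.

**Proposition 5.5.** *Let $P$ be a box and let $H$ be positive definite. Then $\mathcal E$ consists of the coordinate subspaces belonging to the connected components of this graph.*

**Proof.** The model is a sum of models for the components. By Theorem 3.5 and Remark 3.6, it suffices to show that $P$ is essential when the graph is connected.

Let $u^0$ be the lower corner of $P$. For small $z$, the function $\varphi(Hu^0+z)$ differs by an affine function from

$$\varphi_0(z):=\max_{u\ge0}\{\langle u,z\rangle-\tfrac12\langle u,Hu\rangle\}.$$

Since $\varphi_0$ is positively homogeneous of degree two, a product annihilating $\varphi$ also annihilates $\partial_1\varphi_0$.

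For $I\subset\{1,\dots,s\}$, consider the cone generated by the vectors $He_j$, $j\in I$, and $-e_j$, $j\notin I$. These cones tile $\mathbb R^s$. On each of them, $\partial_1\varphi_0(z)$ is the coefficient of $He_1$ in $z$ if $1\in I$, and is $0$ otherwise. As in Proposition 5.2,

$$\partial_{He_1}\prod_{j=1}^s(\partial_{He_j}\partial_{-e_j})\,\partial_1\varphi_0=N_0(\nabla)\delta_0,\qquad N_0(\xi)=\sum_{I\ni1}\det H_{II}\prod_{j\in I}(-\xi_j)\prod_{j\notin I}(H\xi)_j .$$

It remains to show that $N_0\ne0$. The same sum over all $I$ is the determinant of $M:=\operatorname{diag}(H\xi)-H\operatorname{diag}(\xi)$. It vanishes because the rows of $M$ sum to zero. Hence $N_0=-(H\xi)_1\det M'$, where $M'$ is $M$ without its first row and column.

Number the vertices so that the smallest neighbour $p(j)$ of each $j>1$ satisfies $p(j)<j$. Put $\xi_k=\varepsilon^k$ and divide row $j$ of $M'$ by $H_{jp(j)}\varepsilon^{p(j)}$. As $\varepsilon\to0$, the matrix tends to a triangular matrix with unit diagonal. So $N_0\ne0$. □

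## 6. Conclusions

For the models (1.1)–(1.2) without first-stage constraints, stability at all prices in $\operatorname{int}P$ is equivalent to weak convergence of the marginals on the subspaces in $\mathcal E$ (Theorem 3.5). If the recourse matrix is in general position, no weaker mode of convergence than the one used in [7, 16, 19] will do (Proposition 5.1). For structured models the family $\mathcal E$ tells exactly which dependencies may be ignored.

For distributions on a compact set with interior points and a sufficiently large feasible set, Theorems 4.2 and 4.3 give the exact order of the inverse moduli of continuity. Theorem 4.4 describes, up to constants, how strongly each frequency of a perturbation affects the gradient of the objective.

The necessity statements concern the whole family of first-stage prices, and a single price requires much less information. Random costs, and technology matrices that are random or not surjective, are not covered. In those cases the expected recourse function is no longer a convolution of one fixed function with $\mu$, observed on an open set.
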